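# Cut Conditions for VM Migration: The Flow-Cut Gap and the Longest Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the constrained migration problem of Jain, Menache, Naor and Shepherd, a link limits the *number* of VMs that cross it, while a server limits their total *load*. We ask whether this problem has a max-flow min-cut theorem when a given set of unit-size VMs must be placed and any VM may go to any cold server. The natural cut condition says that once a region has exported its heaviest VMs, as many as its boundary allows, the remaining ones fit inside it. For a single hot rack this condition characterizes fractional feasibility. For several racks in a directed tree it can fail to be sufficient, however much bandwidth is added. Our main result nearly determines, for *every* undirected network, the factor of extra bandwidth that makes the condition sufficient for a fractional migration with no server overload. If the longest path has $P$ nodes, the factor is $\Omega(\log P)$ and $O(5^{\log^* P}\log P)$, and for every tree it is $\Theta(\log P)$. In undirected $n$-node networks the condition also yields an integral migration with congestion $O(\log n)$ and overload at most twice the largest VM load. This congestion is optimal even on a path.

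## 1 Introduction

Live migration relieves overloaded (hot) servers by moving virtual machines (VMs) to underloaded (cold) ones. It consumes two resources that are measured in different units. When VM images have a common size, a link can carry a certain number of VMs during the migration window, whatever their loads. A server can accept a certain total load, whatever the number of VMs. Jain, Menache, Naor and Shepherd [13] formalized this as the *constrained migration problem* (CoMP) and gave LP-based algorithms for it on trees.

When the hot spots cannot be relieved, an operator wants to know which part of the datacenter is responsible. With one resource the answer is a cut, and with two there is still an obvious candidate. A region whose boundary has capacity $m$ can export at most $m$ VMs, and it does best by exporting the heaviest. If the others do not fit inside the region, no migration exists. We say that the *cut condition* holds if no region is overloaded in this sense. This raises two questions.

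**Q1. Is an overloaded region the only obstruction?** It is not. Put three racks $u,v,w$ in a row, with link capacities $c_{uv}=1$ and $c_{vw}=2$. Rack $u$ must place two VMs of load 2 and has free capacity 2. Rack $v$ must place two VMs of load 1 and has no free capacity. Rack $w$ has ample room. The cut condition holds. However, one VM must leave $u$, which saturates $uv$, and then three VMs must cross $vw$. We would like to know when such examples are impossible.

**Q2. How much extra bandwidth closes the gap?** Suppose that the cut condition holds and server capacities stay fixed. By what factor must we raise the link capacities, or equivalently stretch the migration window? Which feature of the topology governs this factor?

As far as we know, these questions have not been studied. For equal loads the cut condition is sufficient by Gale's theorem [11]. When all servers hang from one switch, its sufficiency amounts to a classical fact about weak majorization [17]. For multiflows between prescribed pairs, the flow-cut gap is 1 on trees and $\Theta(\log n)$ in the worst undirected networks [1, 15, 16]. There are also results for polymatroidal and directed networks [7, 8]. In those models a unit of flow uses the same amount of each resource it meets. Recent work on the two ingredients of CoMP, multiflows in trees [12] and demand matching [18], concerns approximating integral optima.

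**The Migration Model.** We use the model of [13], with unit transfer sizes and arbitrary loads, on a general network. The VMs to be moved are given, and their destinations are unrestricted. As usual for flow-cut gaps, the gap is defined through fractional solutions, and rounding is treated separately. Section 2 gives the definitions.

**Contributions.** We answer the two questions in three settings.

1) *Single hot rack* (Section 3): If one node separates the hot servers from the cold ones, the cut condition is necessary and sufficient for a fractional migration. This holds in any directed or undirected network. It covers, for unrestricted destinations, the one-rack instances that the WAVE system of [13] solves in each iteration.

2) *Multiple racks, directed trees* (Section 4): With $k$ hot racks, the cut condition can hold although some server must receive almost $k$ times its capacity. This remains so for any prescribed factor of extra bandwidth.

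3) *Multiple racks, undirected networks* (Sections 5 and 6): For every network whose longest path has $P$ nodes, the gap is $\Omega(\log P)$ and $O(5^{\log^*P}\log P)$. It is $\Theta(\log P)$ for trees and for networks excluding a fixed minor. Thus a family of topologies has bounded gap exactly when its paths have bounded length. A tree of height $h$ has gap $O(\log(h+1))$, however many servers it contains. We also give tight worst-case bounds in terms of the number of hot nodes and the spread of the loads, and an integral version with congestion $O(\log n)$ and a small additive overload.

**Techniques.** A dual solution assigns lengths to links and prices to servers. We convert it into a combination of cuts by lowering the prices, at each distance scale, to a piecewise constant function. Low-diameter partitions produce such functions, but in general networks they can cost a factor $\log P$ per scale. We show that the pieces need not have small diameter: each node only needs a label between its own price and the cheapest price nearby. This is a graph analogue of the *interior point problem* of differential privacy. We adapt the prefix recursion of Beimel, Nissim and Stemmer [4] and Bun, Nissim, Stemmer and Vadhan [5] to solve it. Applying the recursion first to depths in a DFS tree and then to prices reduces the cost per scale to $O(5^{\log^*P})$.

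We do not know whether this last factor can be removed for all networks.

## 2 The Cut Condition for CoMP

The network $G=(V,E)$ is simple and connected, has $n\ge2$ nodes, and is undirected unless stated otherwise. Each edge has an integer capacity $c_e\ge0$. Each job (VM) $j\in J$ has size 1, load $\ell_j>0$ and location $\mathrm{sv}(j)\in V$. Each node has free capacity $L_v\ge0$.

A node is *hot* if it hosts a job of $J$, and *cold* if $L_v>0$. A node may be both, like rack $u$ above. To put servers at leaves as in [13], attach a hot leaf and a cold leaf to each node by edges of capacity $|J|$. This preserves the cut condition and lengthens the longest path by at most two nodes.

**Feasible Solutions.** A *fractional migration with congestion $\alpha$* assigns a value $x(j,Q)\ge0$ to each job $j$ and each path $Q$ starting at $\mathrm{sv}(j)$, including the path with no edges. It must satisfy the following.

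- *Migration constraints:* $\sum_Q x(j,Q)=1$ for each job $j$.
- *Flow constraints:* $\sum_j\sum_{Q\ni e}x(j,Q)\le\alpha c_e$ for each edge $e$.
- *Load constraints:* $\sum_j\sum_{Q\text{ ends at }v}\ell_j\,x(j,Q)\le L_v$ for each node $v$.

The migration is *integral* if $x$ is 0/1. Whenever we relax the load constraints we say so. By using one flow per job, the LP can be solved in polynomial time, with a solution supported on polynomially many paths.

**Notation.** For $S\subseteq V$, let $J(S)$ be the set of jobs located in $S$, and let $L(S)=\sum_{v\in S}L_v$. Let $\delta(S)$ be the set of edges, or arcs, leaving $S$. The extreme loads are $\ell_{\min}$ and $\ell_{\max}$. We write $P$ for the largest number of nodes on a simple path of $G$. Logarithms are binary, and $\log^*P$ is the number of logarithms needed to bring $P$ down to at most 1.

**Cuts and the Gap.** The *cut condition* requires, for every $S$, that the jobs of $J(S)$ other than the $c(\delta(S))$ heaviest have total load at most $L(S)$. The *gap* $\gamma(G)$ is the least $\alpha$ such that every instance on $G$ satisfying the cut condition has a fractional migration with congestion $\alpha$. Clearly $\gamma(G)\ge1$.

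**Lemma 1.** *The cut condition holds if and only if*

$$\sum_{j\in J(S)}\min(\mu\ell_j,\lambda)\le\mu L(S)+\lambda\,c(\delta(S))\qquad\text{for all }S\subseteq V\text{ and }\mu,\lambda\ge0.\tag{1}$$

*It is necessary for a fractional migration with congestion 1, and it can be tested with one minimum cut computation per distinct load.*

*Proof.* We may take $\mu=1$. Let $m=c(\delta(S))$, and let $\ell_1\ge\dots\ge\ell_t$ be the loads in $J(S)$. If $m\ge t$, both conditions hold for $S$. Otherwise
$$\sum_i\min(\ell_i,\lambda)-\lambda m\le\sum_{i>m}\ell_i,$$
with equality at $\lambda=\ell_{m+1}$. This proves the equivalence, and shows that only job loads need to be tried for $\lambda$. For fixed $\lambda$, (1) is the ordinary cut condition for a single commodity with supplies $\min(\ell_j,\lambda)$, edge capacities $\lambda c_e$ and sink capacities $L_v$.

In a migration with congestion 1, at most $m$ units of $J(S)$ end outside $S$, and they contribute at most $\lambda m$ to the left side of (1). The rest contribute at most $L(S)$. ∎

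Given edge lengths $y\ge0$ and node prices $\beta\ge0$, let $d$ be the shortest path distance. The cheapest placement of job $j$ costs
$$f_j=\min_v\big(d(\mathrm{sv}(j),v)+\beta(v)\ell_j\big).$$

**Lemma 2.** *A fractional migration with congestion $\alpha$ exists if, for all $y,\beta\ge0$,*

$$\sum_jf_j\le\alpha\sum_ec_ey_e+\sum_v\beta(v)L_v.\tag{2}$$

*It suffices to verify this when all $y_e\ge1$.*

*Proof.* As $x$ ranges over the solutions of the migration constraints, its vector of edge traffic and node loads ranges over a polytope. Suppose that no point of this polytope is dominated by $(\alpha c,L)$. Then some nonnegative linear functional $(y,\beta)$ is larger on the whole polytope than at $(\alpha c,L)$. Its minimum on the polytope is $\sum_jf_j$, so (2) fails. The last claim follows because both sides of (2) are continuous and homogeneous in $(y,\beta)$. ∎

**Choosing the Jobs.** In [13] a hot server only has to shed a given excess load, and it may choose which jobs to move. With unrestricted destinations, the fractional choice is easy. Replacing part of a job by an equal load of a heavier job, on the same path, changes no server load and increases no traffic. So each server may as well move its heaviest jobs, the last one possibly only to an extent $z_j<1$. If that job's terms in (1) and (2) are multiplied by $z_j$, our results on fractional migrations hold with the same proofs.

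## 3 Relieving a Single Hot Rack

In this section $G$ may be directed. Call a node $r$ a *hub* if every path from a hot node to a cold node contains $r$. A single hot server is a hub. So is the switch of a rack that contains all the hot servers, when servers are leaves. We assume that there is a hub $r$ and that the cut condition holds.

### 3.1 Moving the Jobs to the Hub

Let $H$ be the set of nodes reachable from a hot node by a path avoiding $r$. Then $H$ has no cold node, and every edge leaving $H$ ends at $r$. For $S\subseteq H$ the cut condition reads $|J(S)|\le c(\delta(S))$. By the max-flow min-cut theorem, all jobs of $H$ can be routed integrally to $r$ within $H\cup\{r\}$.

Now delete $H$ and place all jobs at $r$. For a set $S\ni r$, the cut condition in the new instance is the old condition for $S\cup H$. So we may assume that all jobs start at $r$. We also discard the nodes that cannot be reached from $r$.

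### 3.2 From Cuts to a Fractional Migration

Fix $y$ and $\beta$. Take the convex hull of the points $(d(r,v),\beta(v))$ together with all points above or to the right of them. Its lower boundary is a convex, nonincreasing, piecewise linear function $g$ on $[0,\infty)$, eventually equal to $\beta_{\min}=\min_v\beta(v)$. We have $g(d(r,v))\le\beta(v)$ for all $v$. If $t$ is 0 or a breakpoint, then $(t,g(t))$ is one of the original points.

Let $w(t)\ge0$ be minus the right derivative of $g$. It is nonincreasing. For a job $j$, the least $t_j$ with $w(t_j)\ell_j\le1$ is 0 or a breakpoint. Therefore
$$f_j\le t_j+g(t_j)\ell_j=\beta_{\min}\ell_j+\int_0^\infty\min(w(t)\ell_j,1)\,dt.$$

Apply (1) to $S_t=\{v:d(r,v)\le t\}$ with $\mu=w(t)$ and $\lambda=1$, and integrate over $t$. An edge $e$ lies in $\delta(S_t)$ for a set of $t$ of measure at most $y_e$, so
$$\sum_j\int_0^\infty\min(w(t)\ell_j,1)\,dt\le\sum_v\big(g(d(r,v))-\beta_{\min}\big)L_v+\sum_ec_ey_e.$$
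The cut condition for $V$ gives $\beta_{\min}\sum_j\ell_j\le\beta_{\min}L(V)$. Adding the two inequalities proves (2) with $\alpha=1$.

### 3.3 Rounding

We use the buckets of Shmoys and Tardos [19], as Jain et al. [13] do on trees. At each node $v$, sort the job fractions sent to $v$ by nonincreasing load. Cut this sequence into consecutive buckets of total fraction 1, the last possibly smaller. Extend $G$ by unit-capacity arcs from $v$ to each of its buckets, from each bucket to a node for each job appearing in it, and from each job node to a new sink.

The fractional migration gives a flow of value $|J|$ from $r$ to the sink, so there is an integral flow of that value. It contains one path through each job node, and we send the job along the part of this path in $G$. Each bucket receives at most one job. The job in the first bucket of $v$ has load at most $\ell_{\max}$. The job in any later bucket has load at most the fractional load of the preceding bucket. Together with Lemma 1, this proves the following.

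**Theorem 1.** *In a directed or undirected network with a hub, a fractional migration with congestion 1 exists if and only if the cut condition holds. In that case one can find in polynomial time an integral migration with congestion 1 that puts load at most $L_v+\ell_{\max}$ on each node $v$.*

## 4 Multiple Racks in Directed Trees

Directed trees are the easier case for rounding in [13], because their routing constraints are totally unimodular. For the cut condition they are the harder case.

Fix $k\ge2$, $\alpha\ge1$ and $\varepsilon>0$, and take an integer $M\ge1+\alpha/\varepsilon$. The root $r$ has a cold leaf $v_0$ with $L_{v_0}=1$, and rack switches $r_1,\dots,r_k$. Switch $r_i$ has a cold leaf $v_i$ with $L_{v_i}=k$, and a hot leaf $h_i$ hosting $M^i$ jobs of load $M^{-i}$. The arcs $(h_i,r_i)$, $(r_i,r)$ and $(r,v_0)$ have capacity $|J|$. The arc $(r_i,v_i)$ has capacity $\sum_{1\le t<i}M^t$.

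The cut condition is immediate for a set $S$ that has no hot node, contains some $v_i$ with $i\ge1$, or is left by an arc of capacity $|J|$. Any other $S$ contains $v_0$, and contains $r_i$ whenever it contains $h_i$. Let $i$ be the largest index with $h_i\in S$. The arc $(r_i,v_i)$ leaves $S$, and its capacity covers all jobs of $J(S)$ not at $h_i$. These are the heaviest jobs of $J(S)$, and the rest have total load $1=L_{v_0}$. So the cut condition holds.

However, only the jobs of $h_i$ can reach $v_i$. With congestion $\alpha$, they bring it a load of at most $\alpha/(M-1)\le\varepsilon$. Everything else must go to $v_0$.

**Theorem 2.** *For all $k\ge2$, $\alpha\ge1$ and $\varepsilon>0$ there is an instance on a directed tree with $k$ hot servers and $\ell_{\max}\le\varepsilon$ that satisfies the cut condition, and in which every fractional placement of the jobs on cold servers with congestion $\alpha$ puts load at least $(1-\varepsilon)k$ on a server of capacity 1.*

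The factor $k$ is tight. Applying Theorem 1 to each hot node separately gives congestion $k$ and loads at most $kL_v$.

## 5 Multiple Racks in Undirected Networks

### 5.1 A Lower Bound from Any Long Path

**Lemma 3.** *For every $\theta\ge1$ and integer $D\ge2$, some instance on the path with $2^D-1$ nodes satisfies the cut condition and requires congestion at least $(D-1)/4$. This holds for fractional migrations, even if each node $v$ may receive load $\theta(L_v+\ell_{\max})$.*

*Proof.* Number the nodes $1,\dots,2^D-1$, and let $\nu(i)$ be the exponent of 2 in $i$. Put $M=\lceil18\theta\rceil$ and $q=2^DM^{D-1}$. Every edge has capacity $q$. Node $i$ has $L_i=4qM^{\nu(i)}$, and if $\nu(i)\le D-2$ it hosts $q$ jobs of load $M^{\nu(i)+1}$. Note that $q=2^D\ell_{\max}$.

For a node $i$ with $\nu(i)=b$, let $W_i$ be the set of nodes fewer than $2^b$ edges from $i$. It contains $2^t$ nodes of exponent $b-t$ for each $t=0,\dots,b$.

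Both sides of (1) are additive over the maximal intervals of $S$, so it suffices to check the cut condition when $S$ is an interval. Such an $S$ has a unique node $i$ of largest exponent $b$, and $S\subseteq W_i$. If $i$ hosts jobs, they are the $q$ heaviest in $S$, and $c(\delta(S))\ge q$ because $S$ is not the whole path. The jobs at the other nodes of $S$ have total load at most
$$q\sum_{t\ge1}2^tM^{b-t+1}\le4qM^b=L_i.$$
Hence the cut condition holds.

Now let $\nu(i)=b\le D-2$. We have $L(W_i)\le8qM^b$, so $W_i$ may receive load at most
$$\theta\,(8qM^b+2^D\ell_{\max})\le9\theta qM^b\le\tfrac q2M^{b+1}.$$
At least $q/2$ units of the jobs at $i$ therefore travel $2^b$ or more edges. There are $2^{D-1-b}$ nodes of exponent $b$. Summing over $b=0,\dots,D-2$, the total traffic is at least $(D-1)2^{D-2}q$. The total capacity is less than $2^Dq$. ∎

Place this instance on a longest path of $G$, with $D=\lfloor\log(P+1)\rfloor$, and give all other edges capacity 0. Together with $\gamma(G)\ge1$, this shows that $\gamma(G)=\Omega(\log P)$.

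### 5.2 From Labelings to Migrations

Fix lengths $y\ge0$. Let $B(v,R)$ be the closed ball of radius $R$ around $v$. For a function $\phi$ on $V$, write
$$\phi^R(v)=\min_{u\in B(v,R)}\phi(u).$$
An *$R$-labeling of $\phi$* is a function $\sigma$ with $\phi^R\le\sigma\le\phi$. A function *cuts* an edge if it takes different values at its two ends.

The next lemma turns labelings of the prices into inequality (2). The term $\sum_v\beta(v)L_v$ appears with coefficient exactly 1, which is why no server is overloaded.

**Lemma 4.** *Suppose that the cut condition holds and $y\ge1$. Let $\sigma_1,\dots,\sigma_I$ be functions with $0\le\sigma_i\le\beta$ at all nodes and $\sigma_i\ge\beta^{2^i}$ at all hot nodes, where $\sigma_I$ is constant. Then*
$$\sum_jf_j\le\sum_v\beta(v)L_v+8\sum_ec_e\Big(y_e+\sum_{i:\ \sigma_i\text{ cuts }e}2^i\Big).$$

*Proof.* Put $\sigma_0=\beta$ and $s_i=\max(\sigma_i,\dots,\sigma_I)$. Then $\beta=s_0\ge s_1\ge\dots\ge s_I$, and $s_I$ is constant. Let $a_i=s_{i-1}-s_i\ge0$. We claim that a job $j$ located at $u$ satisfies
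$$f_j\le s_I\ell_j+\sum_{i=1}^I\min\big(a_i(u)\ell_j,2^i\big).\tag{3}$$
If $a_i(u)\ell_j\le2^i$ for all $i$, the right side equals $\beta(u)\ell_j\ge f_j$. Otherwise, take the largest $i$ with $a_i(u)\ell_j>2^i$. The right side is then at least
$$2^i+s_i(u)\ell_j\ge2^i+\beta^{2^i}(u)\ell_j\ge f_j.$$

For each $i$, partition $V$ into the sets on which $a_i$ takes a given value. Apply (1) to each set, with $\mu$ equal to that value and $\lambda=2^i$. Summing over the sets,
$$\sum_j\min\big(a_i(\mathrm{sv}(j))\ell_j,2^i\big)\le\sum_va_i(v)L_v+2^{i+1}\sum_{e:\ a_i\text{ cuts }e}c_e.$$
Add these inequalities over $i$, together with $s_I\sum_j\ell_j\le s_IL(V)$. By (3), the left sides total at least $\sum_jf_j$. The coefficients of $L_v$ total $\beta(v)$.

It remains to bound the coefficient of $c_e$. It is 0 if none of $\sigma_0,\dots,\sigma_I$ cuts $e$. Otherwise let $t$ be the largest index such that $\sigma_t$ cuts $e$. Then $a_i$ can cut $e$ only if $i\le t+1$, so the coefficient is less than $8\cdot2^t$. When $t=0$ we use $1\le y_e$. ∎

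We can always take $2^I$ at least the diameter and $\sigma_I=\min\beta$, which cuts nothing. Suppose that for all $y\ge1$ and $\beta$ there are random functions $\sigma_i$ as in Lemma 4 with
$$\sum_{i\ge1}2^i\Pr[\sigma_i\text{ cuts }e]\le Ky_e\qquad\text{for every edge }e.\tag{4}$$
Taking expectations and applying Lemma 2, we obtain a fractional migration with congestion $8(K+1)$.

A random $R$-labeling has *rate* $\rho$ if it cuts each edge $e$ with probability at most $\rho y_e/R$. We say that $G$ *admits rate* $\rho$ if such a labeling of $\beta$ exists for all $y\ge0$, all $\beta$ and all $R>0$. To limit the number of scales we contract short edges, a device due to Bartal [3].

**Lemma 5.** *If $G$ admits rate $\rho\ge1$, then $\gamma(G)=O(\rho\log P)$.*

*Proof.* For $R=2^i$, let $y'_e=0$ if $y_e\le R/(2P)$, and let $y'_e=y_e$ otherwise. A simple path is at most $R/2$ longer under $y$ than under $y'$. Hence an $(R/2)$-labeling for $y'$ is an $R$-labeling for $y$. Let $\sigma_i$ be one of rate $\rho$.

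This $\sigma_i$ never cuts $e$ if $2^i\ge2Py_e$. The scales with $2^i\le y_e$ contribute at most $2y_e$ in total to (4). At most $\lceil\log2P\rceil$ scales remain, and each contributes at most $2\rho y_e$. ∎

Trees admit rate 2. Root the tree at a node $o$, choose $\xi$ uniformly in $[0,1)$, and delete the edges cut by $v\mapsto\lfloor2d(o,v)/R+\xi\rfloor$. An edge is deleted with probability at most $2y_e/R$. Every node is within $R/2$ of the top node of its component, so we may label each component by its smallest price.

More generally, a graph excluding a fixed minor has a random partition into parts of $d$-diameter at most $R$ that separates the ends of each edge $e$ with probability $O(y_e/R)$ [14, 10]. Labeling each part by its smallest price shows that such graphs admit constant rate.

### 5.3 Labelings in General Networks

We first treat functions with few values, by the prefix recursion adapted from [4, 5]. Define
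$$T_0=4,\qquad T_{t+1}=2^{T_t-1},\qquad\rho_t=8\cdot5^t-5.$$
Since $T_{t+1}-2\ge2^{T_t-2}$, we have $T_t\ge P$ for $t=\log^*P$.

**Lemma 6.** *Let $\phi$ take at most $T_t$ distinct values on an undirected graph with lengths $y\ge0$. For every $R>0$ there is a random $R$-labeling of $\phi$ with rate $\rho_t$ that uses only values of $\phi$.*

*Proof.* For $t=0$, take $\sigma=\phi^\xi$ with $\xi$ uniform in $[0,R]$. Suppose that $\sigma$ cuts $e=uv$. Then, for some value $a$ of $\phi$ other than the largest, $\xi$ lies between the distances from $u$ and from $v$ to the set $\{\phi\le a\}$. These distances differ by at most $y_e$, and there are at most three choices of $a$. So the rate is $3=\rho_0$.

For the step from $t$ to $t+1$, replace the values of $\phi$ by their ranks $0,1,2,\dots$, written with $b=T_t-1$ bits. Put $r=R/5$ and $\eta=\phi^{2r}$. Since distances are symmetric,
$$\phi^{4r}(v)\le\eta(u)\le\phi(v)\qquad\text{whenever }u\in B(v,2r).\tag{5}$$

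*Agreeing on a prefix.* Let $p(v)$ be the length of the longest common prefix of the values of $\eta$ on $B(v,r)$. The function $p$ takes at most $b+1=T_t$ values. By induction it has a random $r$-labeling $\tau$ of rate $\rho_t$. Delete the edges cut by $\tau$ and the edges longer than $r$. An edge $e$ is deleted with probability at most $(\rho_t+1)y_e/r$.

If an edge $uv$ survives, then $u\in B(v,r)$ and $\tau(u)=\tau(v)\le p(v)$. So $\eta(u)$ and $\eta(v)$ share their first $\tau(v)$ bits. It follows that on each remaining component $W$, the function $\tau$ is constant and all values of $\eta$ have a common prefix $\pi$ of that length.

*Reducing to four values.* We define a function $\psi$ on $W$. If $|\pi|=b$, then $\eta$ is constant on $W$, and we set $\psi=\eta$. Otherwise the integers with prefixes $\pi0$ and $\pi1$ form two intervals. For $v\in W$, let $A$ be the one containing $\eta(v)$.

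Since $\tau\ge p^r$, some $v'\in B(v,r)$ has $p(v')\le|\pi|$. The values of $\eta$ on $B(v',r)$ therefore do not all lie in $A$. So some $u\in B(v,2r)$ has $\eta(u)\notin A$. Let $\psi(v)$ be an endpoint of $A$ lying weakly between $\eta(v)$ and $\eta(u)$.

In both cases $\psi$ takes at most four values on $W$, and $\phi^{4r}\le\psi\le\phi$ by (5).

*Finishing.* In each component $W$, apply the case $t=0$ to $\psi$ with radius $r$. Distances in $W$ are at least those in the whole graph, so the resulting $\sigma$ satisfies $\phi^{5r}\le\sigma\le\phi$. Its values are integers between two ranks, and hence are ranks. It cuts $e$ with probability at most
$$(\rho_t+4)\,y_e/r=\rho_{t+1}\,y_e/R.\qquad∎$$

The prices may take $n$ distinct values, and $n$ is not bounded in terms of $P$. We therefore apply Lemma 6 first to a function that has few values, namely depth.

**Lemma 7.** *Every undirected network admits rate $48\cdot5^{\log^*P}$.*

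*Proof.* Let $t=\log^*P$ and $r=R/3$. Take a depth-first search tree of $G$. Its depth function takes at most $P\le T_t$ values, and every edge of $G$ joins a node to one of its ancestors. Let $\tau$ be a random $r$-labeling of the depth function with rate $\rho_t$, and delete the edges that it cuts.

Consider a remaining component $W$, with $\tau=i$ on $W$. All its nodes have depth at least $i$. Any connected set of such nodes lies in the subtree of a single node $a$ of depth $i$.

For $v\in W$, some path of length at most $r$ in $G$ leads from $v$ to a node of depth at most $i$. Let $z(v)$ be the first such node on this path. Either $z(v)=v=a$, or $z(v)$ is adjacent to a proper descendant of $a$ and is therefore an ancestor of that descendant. In both cases $z(v)$ lies on the tree path from the root to $a$.

Set $\psi(v)=\beta^r(z(v))$. Then $\psi$ takes at most $P$ values on $W$. Since $d(v,z(v))\le r$, we have $\beta^{2r}\le\psi\le\beta$. Apply Lemma 6 to $\psi$ in each component, with radius $r$. The result is a $3r$-labeling of $\beta$. It cuts $e$ with probability at most $2\rho_ty_e/r=6\rho_ty_e/R$. ∎

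Lemmas 3, 5 and 7, and the constant rates of Section 5.2, give our main result.

**Theorem 3.** *Every connected undirected network $G$ whose longest path has $P\ge2$ nodes satisfies*
$$\Omega(\log P)\le\gamma(G)\le O\big(5^{\log^*P}\log P\big),$$
*with absolute constants. If $G$ is a tree, then $\gamma(G)=\Theta(\log P)$. The same holds if $G$ excludes a fixed minor, with an upper constant depending on that minor.*

## 6 Few Hot Nodes, Similar Loads, and Integral Migrations

Throughout this section $G$ is undirected and the cut condition holds. We give two bounds that do not depend on the topology, and then round.

**Few Hot Nodes.** Suppose that there are $k\ge1$ hot nodes. We use Lemma 4 with the random partitions of Calinescu, Karloff and Rabani [6], analyzed across scales as by Fakcharoenphol, Rao and Talwar [9].

Order the hot nodes uniformly at random. Independently, choose each $r_i$ uniformly in $[2^{i-2},2^{i-1})$. For a node $v$, let $z$ be the first hot node within distance $r_i$ of $v$, and set $\sigma_i(v)=\beta^{r_i}(z)$. If there is no such $z$, set $\sigma_i(v)=0$. Then $0\le\sigma_i\le\beta$. If $v$ is hot, $z$ exists and $B(z,r_i)\subseteq B(v,2^i)$, as Lemma 4 requires.

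Fix $e=uv$, and list the hot nodes as $z_1,\dots,z_k$ by nondecreasing distance from $\{u,v\}$. Suppose that $\sigma_i$ cuts $e$. Let $z_t$ be the first node in the random order whose ball of radius $r_i$ meets $\{u,v\}$. This ball contains exactly one of $u$ and $v$. Thus $r_i$ lies between $d(z_t,u)$ and $d(z_t,v)$, in an interval $A_t$ of length at most $y_e$. Moreover $z_t$ precedes $z_1,\dots,z_{t-1}$, which is an independent event of probability $1/t$.

The ranges of the $r_i$ are disjoint, so $\sum_i2^i\Pr[r_i\in A_t]\le4y_e$. Hence (4) holds with $K=4\sum_{t\le k}1/t$.

**Similar Loads.** Scale the loads and the free capacities so that $\ell_{\min}=1$, and put $\Lambda=\ell_{\max}$. For $i=0,\dots,\lceil\log\Lambda\rceil$, form the following single-commodity network. Each job $j$ has a source arc into $\mathrm{sv}(j)$ of capacity $\min(\ell_j,2^i)$. Each edge has capacity $2^ic_e$, and each node $v$ has a sink arc of capacity $L_v$. By (1), a maximum flow $g_i$ saturates all source arcs.

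Starting from $g_{-1}=0$, obtain $g_i$ from $g_{i-1}$ by shortest augmenting paths. These never reduce the flow on a source arc or a sink arc. Since $G$ is undirected, $g_i-g_{i-1}$ is itself a flow from the source to the sink. Decompose it into paths, discarding cycles. For a path of value $a$ that starts with the arc of job $j$, migrate a fraction $a/\ell_j$ of $j$ along it.

Over all $i$, every job is placed completely. Each node receives the load on its sink arc in the last flow, which is at most $L_v$. Stage 0 puts traffic at most $c_e$ on edge $e$. For $i\ge1$, the difference flow is at most $3\cdot2^{i-1}c_e$ on $e$ and involves only jobs with $\ell_j>2^{i-1}$. So stage $i$ puts traffic at most $3c_e$ on $e$.

For $\theta=1$, the instance of Lemma 3 has $k<2^D$ and $\ell_{\max}/\ell_{\min}=18^{D-2}$. We conclude as follows.

**Theorem 4.** *An undirected instance that satisfies the cut condition, with $k\ge1$ hot nodes and $\Lambda=\ell_{\max}/\ell_{\min}$, has a fractional migration with congestion $O(1+\min(\log k,\log\Lambda))$. This bound is tight up to a constant factor, even on paths.*

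**Integral Migrations.** We use the following theorem of Bansal [2, Theorem 1.2]. Suppose that an iterated rounding procedure, whenever $m$ variables are still fractional, asks the next update to preserve at most $(1-\delta)m$ linear functions. Then a randomized polynomial time algorithm rounds $x$ to a 0/1 vector of expectation $x$ by updates that obey these requests. Moreover, every linear function of the output satisfies Bernstein's inequality, with the exponent divided by $20/\delta$.

We apply this as in Bansal's treatment of makespan. The $m$ fractional variables $x(j,Q)$ belong to some $t\le m/2$ jobs, and we preserve the migration constraints of these jobs. For a node $v$, let $s_v$ be the sum of $1-x(j,Q)$ over the fractional variables whose path ends at $v$. We preserve the load of $v$ if $s_v>2$. Since $\sum_vs_v=m-t$, at most $t+(m-t)/2\le3m/4$ functions are preserved, so we may take $\delta=1/4$.

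When $s_v\le2$ for the first time, $v$ still has its original load, and it can afterwards gain at most $2\ell_{\max}$. If the fractional congestion is $\alpha$, Bernstein's inequality and a union bound show that, with high probability, every edge $e$ carries $O(\alpha c_e+\log n)$ jobs. Edges of capacity 0 carry none. Theorem 4 gives $\alpha=O(\log n)$, and Lemma 3 gives the matching lower bound.

**Theorem 5.** *There is a randomized polynomial time algorithm that, given an undirected instance on $n$ nodes, either finds a set violating the cut condition or, with high probability, finds an integral migration with congestion $O(\log n)$ that puts load at most $L_v+2\ell_{\max}$ on each node $v$. The cut condition does not guarantee congestion $o(\log n)$, even on a path and even if loads may reach any fixed multiple of $L_v+\ell_{\max}$.*

If all nonzero edge capacities are at least $\log n$, the same rounding makes the upper bounds of Theorems 3 and 4 integral, with a constant factor loss in congestion and additive overload $2\ell_{\max}$.
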